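# Few Names Are Remembered: Fresh-Symbol Classification by Deep Transformers Trained End to End

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template task asks a model to recognize a pattern such as $\alpha\beta\alpha$ when it is written in symbols that never occurred in training. The existing guarantees for transformers on general template tasks concern one layer of frozen, infinitely wide features. We prove a guarantee at any fixed depth and finite width, with every parameter trained in the feature-learning scaling. For every binary template task, gradient flow on the logistic loss, with a learning-rate warm-up and no regularization, classifies all fresh strings correctly. The number of training symbols required does not depend on the width. The features of fresh strings also approach two antipodal points determined by the label. Two-template tasks need no warm-up.

The main tool is a structure theorem that does not refer to the data or the optimizer. Every transformer with bounded operator norms within distance $R$ of its initialization is nearly invariant under renaming, apart from $O(R^2)$ exceptional symbols. This order is sharp. The same networks cannot copy a new symbol to their output.

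## 1. Introduction

Whether neural networks can learn rules about variables, as opposed to facts about particular tokens, is an old question [Mar98]. Template tasks give it a precise form [BSA+24]. A learner sees $ABA\mapsto+1$, $CDD\mapsto-1$ and similar examples. It must then label $XYX$, although neither $X$ nor $Y$ has appeared before.

Boix-Adserà et al. [BSA+24] proved that an infinitely wide one-layer transformer solves such tasks when only its output layer is trained. Guan and Bradic [GB26] developed the corresponding theory of logistic classification and measured the effect of reused training symbols through a collision graph. Both arguments rest on a fixed kernel that is invariant under renaming. Representation learning, finite width and training dynamics are left open in [GB26].

Feature learning removes the hypothesis on which these proofs rest. Once the hidden layers and embeddings are trained, the kernel depends on the training symbols and is no longer invariant. The network could use this freedom to memorize names. We bound the number of names it can memorize, and use that bound to analyze training.

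### 1.1. Our contributions

Our main result concerns residual softmax transformers in the maximal update parameterization ($\mu$P).

**Informal theorem.** *Fix a binary template task and a depth, and train all parameters by gradient flow on the logistic loss, with a warm-up of constant length $T_0$. Let $t\ge T_0$. If the symbol diversity is at least $t^C$ and the width is at least $t^C\log|\mathcal V|$, then with high probability every fresh string is classified correctly at time $t$. Its feature vector lies within $C(\log t)^{-c}$ of a point determined by its label.*

The formal statement is Theorem 3.4. Three further results accompany it.

- Theorem 3.1 shows that a network at distance $R$ from initialization treats all but $O(R^2)$ symbols as interchangeable. It applies to any optimizer.
- Theorem 4.1 removes the warm-up for two-template tasks, including same/different and $\alpha\beta\alpha$ versus $\alpha\beta\beta$.
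- Theorem 5.1 shows that networks at bounded distance from initialization cannot copy new symbols, at any fixed depth.

### 1.2. Related work

**Fresh-symbol generalization.** The closest results are [BSA+24] and [GB26]. The first uses a cosine activation and conjectures that most non-polynomial activations work. The second assumes that its template matrix is positive definite. In our architecture we prove template separation for every Lipschitz non-affine activation. Tong and Pehlevan [TP25] study feature learning for same/different in two-layer perceptrons, using a maximum-margin calculation and a heuristic model of the dynamics. Lazić et al. [LFGS26] show that weight decay can merge the output vectors of unseen tokens.

**Isoperimetry and distance from initialization.** Playing Gaussian concentration against a net of Lipschitz networks is the idea behind the law of robustness of Bubeck and Sellke [BS21]. Here the random embedding table supplies the concentration, and the net is the standard low-rank cover of a Frobenius ball. Bounds based on distance from initialization [BFT17, DG19, MS23] control average error on the training distribution. We control individual strings outside its support.

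**Logistic dynamics.** We use the comparator argument for logistic regression [JT19] and adapt the monotone normalized margin of Lyu and Li [LL20]. Convergence of features to class points is known as neural collapse [PHD20], and Kunin et al. [KYMG23] connect it to a final normalization layer. We obtain a rate for it on unseen symbols. Our warm-up is related to linear probing before fine-tuning [KRJ+22]. For the gap between local and global convergence in deep mean-field transformers, see [HL26].

## 2. Problem setup and idealized analysis

Let $\mathcal V$ be a finite vocabulary with $|\mathcal V|\ge2$. A template is a word of length $k$ whose letters are wildcards or elements of $\mathcal V$, called literals. A string matches a template if it arises by substituting distinct symbols for distinct wildcards, avoiding the literals of that template.

Fix templates $z_1,\dots,z_r$ with pairwise disjoint matching classes $\mathcal X_a$ and labels $y_a\in\{\pm1\}$. Let $\mathrm{Lit}$ be the set of all their literals. For $x\in\mathcal X_a$, let $S(x)$ be the set of substituted symbols.

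The training set $(x_i,Y_i)_{i\le n}$ is fixed. It is partitioned into blocks $I_a=\{i:x_i\in\mathcal X_a\}$, with $Y_i=y_a$ on $I_a$ and $|I_a|\ge p_{\min}n$. Its *diversity* $\rho$ is defined by
$$\frac1\rho=\max_{a}\max_{v\in\mathcal V}\frac{|\{i\in I_a:v\in S(x_i)\}|}{|I_a|}.$$
A string $x\in\mathcal X_a$ is *fresh* if no symbol of $S(x)$ is a literal or occurs in the training set.

**Remark 2.1 (Random samples).** Suppose the data are i.i.d. with population diversity $\rho_{\rm pop}$, as in [BSA+24, GB26]. Given the blocks, the squared symbol frequencies in $I_a$ have expected sum at most $k/\rho_{\rm pop}+k/|I_a|$. By Markov's inequality, $\rho^{-2}\le (rk/\delta)(1/\rho_{\rm pop}+1/\min_a|I_a|)$ with probability $1-\delta$. Our results therefore cover that model.

**The network.** The transformer has width $d\ge2$, depth $D\ge1$ and $H$ heads, where $H$ divides $d$. Let $\Pi_\nu$ project onto the $\nu$th group of $d/H$ coordinates. Fix $\kappa>0$ and an activation $\sigma$, and set
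$$\mathsf N(u)=\frac{u}{\sqrt{\kappa^2+\|u\|^2}},\qquad \sigma_d(u)=d^{-1/2}\sigma(d^{1/2}u).$$
The initial states are $h_i=e_{x_i}+p_i\in\mathbb R^d$, for positions $i\le k$. Each block has its own parameters and computes
$$
\begin{aligned}
A^\nu_{ij}&=\operatorname{softmax}_j\Big(H\langle\Pi_\nu W_Q\mathsf N(h_i),\Pi_\nu W_K\mathsf N(h_j)\rangle+\beta^\nu_{i-j}\Big),\\
\tilde h_i&=h_i+W_O\sum_{\nu}\Pi_\nu W_V\sum_jA^\nu_{ij}\mathsf N(h_j),\\
h_i&\leftarrow\tilde h_i+W_2\,\sigma_d\big(W_1\mathsf N(\tilde h_i)+b\big).
\end{aligned}
$$
The scalars $\beta$ are relative position biases, as in T5 [RSR+20]. A causal mask may be included. Let $h(x)$ be the final state at position $k$. The feature vector and the score are
$$\Phi_\theta(x)=\mathsf N\big(W_P\mathsf N(h(x))\big),\qquad f_\theta(x)=\langle w,\Phi_\theta(x)\rangle .$$

All matrices are $d\times d$. At the initialization $\theta_0$ we have $w=0$, the biases $\beta$ take fixed values, and all other entries are independent $N(0,1/d)$. In these coordinates, gradient flow with width-independent rates is the $\mu$P scaling [YH21, YHB+22].

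**Assumption 2.2 (Standing assumptions).** The activation $\sigma$ is Lipschitz, $C^2$ and not affine. For the initial biases of the first block, put $\pi^\nu_j=\operatorname{softmax}_j(\beta^\nu_{k-j})$. The map $F\mapsto\pi^1(F)$ is injective on subsets of $[k]$, and
$$Q(\mathcal P)=\sum_{\nu}\sum_{F\in\mathcal P}\pi^\nu(F)^2$$
is injective on partitions $\mathcal P$ of $[k]$.

GELU, SiLU and $\tanh$ qualify. Smoothness is used only for the gradient flow, so the static results also hold for ReLU.

The injectivity conditions hold for almost every $\beta$. Each of the finitely many forbidden equalities is analytic in $\beta$. When all heads agree, it says that a nonzero homogeneous polynomial in $\pi^1$ vanishes, which cannot happen on the whole simplex.

Throughout, $C,c>0$ depend only on the templates, $p_{\min}$, $D$, $H$, $\kappa$, $\sigma$, the initial $\beta$, and the learning-rate schedule when there is one. They never depend on $d$, $n$, $\rho$ or $|\mathcal V|$.

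The ideal object in our analysis is the *template score*
$$g_a(\theta)=\mathbb E_{\rm fr}\,f_\theta(z_a).$$
Here $\mathbb E_{\rm fr}$ gives the wildcards of $z_a$ new independent $N(0,I/d)$ embeddings while $\theta$ is held fixed. This definition needs no symmetry of the trained network.

The initial features already separate every template task.

**Proposition 2.3 (Initial margin).** *There is a constant $\gamma_0>0$ such that the following holds with probability $1-Ce^{-cd}$, provided $d\ge C\log|\mathcal V|$. For every $y:\mathcal V^k\to\{\pm1\}$ that is invariant under permutations of $\mathcal V\setminus\mathrm{Lit}$, some unit vector $w_*$ satisfies*
$$y(x)\langle w_*,\Phi_{\theta_0}(x)\rangle\ge\gamma_0\qquad\text{for all }x\in\mathcal V^k .$$

## 3. Exceptional-Symbol Control of Fresh-Symbol Generalization

Let $\|\theta\|$ be the Euclidean norm of all parameters together. Let $\|\theta\|_{\rm op}$ be the largest operator norm of a single matrix or Euclidean norm of a single vector parameter. Each embedding $e_v$ counts as one vector, as does the array $\beta$. For $B,R\ge1$, put
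$$\Theta(B,R)=\{\theta:\ \|\theta-\theta_0\|_{\rm op}\le B,\ \|\theta-\theta_0\|\le R\}.$$
This set allows every hidden state to change by order one.

**Theorem 3.1 (Few names are remembered).** *Let $0<\varepsilon\le1$ and $d\ge CB^C\varepsilon^{-2}\log|\mathcal V|$. With probability $1-Ce^{-d/2}$, every $\theta\in\Theta(B,R)$ has a set $E(\theta)\subset\mathcal V$ of size at most*
$$m_*=CB^CR^2\varepsilon^{-5}$$
*such that*
$$|f_\theta(x)-g_a(\theta)|\le\varepsilon\qquad\text{for all }a\text{ and all }x\in\mathcal X_a\text{ with }S(x)\cap E(\theta)=\varnothing. \tag{3.1}$$

**Corollary 3.2 (Transfer for any optimizer).** *Assume the same width bound. Let $\hat\theta$ be the output of an algorithm that neither reads nor changes the embeddings of non-literal symbols absent from the training set. With probability $1-C\exp(-d\varepsilon^2/(CB^C))$, if $\hat\theta\in\Theta(B,R)$, then every fresh $x\in\mathcal X_a$ satisfies*
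$$|f_{\hat\theta}(x)-g_a(\hat\theta)|\le\varepsilon .$$
*Moreover, $|f_{\hat\theta}(x)-f_{\hat\theta}(x_i)|\le2\varepsilon$ for all but a fraction $m_*/\rho$ of the indices $i\in I_a$. This also holds for at least one member of any family of more than $m_*$ indices in $I_a$ with pairwise disjoint symbol sets.*

In the language of [GB26], it suffices to fit one large independent set in each color class of the collision graph, with margin above $2\varepsilon$. Nothing else about the graph is needed.

**Remark 3.3 (The order $R^2$ is sharp).** Consider $\alpha\alpha$ versus $\alpha\beta$, and set $w=w_*$ from Proposition 2.3. Choose $2q$ disjoint pairs $(v,v')$ of symbols, and overwrite $e_{v'}$ by $e_v$ in $q$ of them. With high probability the result lies in $\Theta(2,\sqrt{1+4q})$. The string $vv'$ has score at least $\gamma_0$ for an overwritten pair and at most $-\gamma_0$ for the others. If $\varepsilon<\gamma_0$, an exceptional set must meet every pair of one kind, so it has at least $q$ elements.

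We now turn to training. Write $\theta=(w,\vartheta)$, and define
$$\ell(u)=\log(1+e^{-u}),\qquad L(\theta)=\frac1n\sum_i\ell(Y_if_\theta(x_i)),\qquad L_\lambda=L+\frac\lambda2\|\theta-\theta_0\|^2 .$$
A *schedule* is a bounded continuous function $\eta\ge0$ with $\liminf_{t\to\infty}\eta(t)>0$. Starting from $\theta_0$, all parameters follow
$$\dot w=-\nabla_wL_\lambda,\qquad \dot\vartheta=-\eta(t)\nabla_\vartheta L_\lambda. \tag{3.2}$$

**Theorem 3.4 (End-to-end fresh-symbol classification).** *There are constants $T_0\ge2$, $\eta_0>0$ and $\lambda_0\in(0,\frac12]$, independent of the schedule, with the following property. Fix a schedule with $\int_0^{T_0}\eta\le\eta_0$ and a time $t\ge T_0$.*

*(a) Let $\lambda=0$, $\rho\ge t^C$ and $d\ge t^C\log|\mathcal V|$. With probability $1-e^{-\sqrt d}$, for every $a$ and every fresh $x\in\mathcal X_a$,*
$$y_af_{\theta(t)}(x)\ge\max\{1,\log t-C\},\qquad \Big\|\Phi_{\theta(t)}(x)-y_a\frac{w(t)}{\|w(t)\|}\Big\|\le\frac{C}{(\log t)^{c}} .$$
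*The same bounds hold for every $x\in\mathcal X_a$ for which $S(x)$ avoids a set of at most $t^C$ symbols.*

*(b) Let $0<\lambda\le\lambda_0$, $\rho\ge\lambda^{-C}$ and $d\ge\lambda^{-C}\log|\mathcal V|$. With probability $1-e^{-\sqrt d}$, for every $a$ and every fresh $x\in\mathcal X_a$, we have $y_af_{\theta(t)}(x)\ge1$. These requirements do not depend on $t$.*

The warm-up condition allows a small constant rate, or a slow ramp up to any prescribed rate. It does not involve the width or the sample size.

**Remark 3.5 (The features are learned).** Proposition 2.3 with $y\equiv1$ gives $\|\Phi_{\theta_0}(x)+\Phi_{\theta_0}(x')\|\ge2\gamma_0$ for all $x,x'$. For fresh strings with opposite labels, part (a) makes this quantity at most $C(\log t)^{-c}$. Thus the feature kernel changes by an amount that does not vanish with the width, even on strings never seen in training.

## 4. Two-Template Classification Without Warm-Up

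The warm-up prevents the hidden layers from merging templates with opposite labels before the output layer has separated them. With two templates, the decrease of the loss already rules this out.

**Theorem 4.1.** *Let $r=2$, $y_1=1$, $y_2=-1$ and $\lambda=0$. Add a scalar bias to the score, initialized at $\log(|I_1|/|I_2|)$ and trained at the same rate as $w$. For every schedule there is a constant $T_1\ge2$ with the following property. If $t\ge T_1$, $\rho\ge t^C$ and $d\ge t^C\log|\mathcal V|$, then with probability $1-e^{-\sqrt d}$ every fresh string has signed margin at least $1$ at time $t$.*

In particular, all layers may be trained at the same constant rate from the start.

## 5. Limits on Copying New Symbols

A language model with tied embeddings gives the symbol $v$ the logit $s\langle e_v,\mathsf N(h(x))\rangle$, where $s>0$ is independent of $d$ under $\mu$P. To copy a symbol, the model must give it a large logit. Boix-Adserà et al. found an obstruction by differentiating the test loss of a single attention layer at time zero. The next result holds at every fixed depth and throughout $\Theta(B,R)$.

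**Theorem 5.1.** *Let $e$ be the new embedding of a wildcard of $z_a$ that does not occupy the last position. With probability $1-Ce^{-d/2}$, every $\theta\in\Theta(B,R)$ satisfies*
$$\mathbb E_{\rm fr}\,|\langle e,\mathsf N(h(z_a))\rangle|\le\delta_d:=\frac{CB^CR\log^2d}{\sqrt d}.$$

Suppose the substituted symbols and $U$ other symbols are added after training, with independent Gaussian embeddings. The logits of the other $U$ symbols have mean zero. By Jensen's inequality, the expected cross-entropy for copying is at least $\log U-s\delta_d$. For fixed $B$ and $R$, this is asymptotically no better than guessing among $U$ symbols.

## 6. Discussion

Fresh-symbol classification survives feature learning because storing names is expensive. Learning a template rule takes bounded movement of the weights, whereas remembering $m$ names with bounded operator norms takes movement of order $\sqrt m$.

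Our results have several limitations.

- For three or more templates we need the warm-up, during which the features move little. We do not know whether it is necessary.
- Without regularization, the guarantee lasts for a time polynomial in the diversity and the width.
- The penalty in Theorem 3.4(b) is centered at initialization. Ordinary weight decay shrinks unseen embeddings and is not covered.
- The exponents are not optimized, and we give no explicit bound on $\gamma_0$ in terms of $k$.
- Our network is not a finite-width version of the kernel in [BSA+24, GB26]. Under $\mu$P the initial query–key logits vanish, and the position biases provide the initial separation.

Natural next steps are stochastic gradient descent with a width-independent step size, and arbitrary schedules for general tasks. Corollary 3.2 reduces both to fitting the training set with bounded movement.

## Appendix A. Notation and auxiliary results

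We use the following standard facts [BLM13, Ver18].

- If $X\sim N(0,I/d)$ in any dimension and $F$ is $\Lambda$-Lipschitz, then $\mathbb P(|F(X)-\mathbb EF(X)|>u)\le2e^{-du^2/(2\Lambda^2)}$.
- For locally Lipschitz $F$, the Poincaré inequality $\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2/d$ holds.
- A ball of radius $B$ in a $q$-dimensional normed space contains a $\zeta$-net of size at most $(1+2B/\zeta)^q$.
- A $d\times d$ matrix with independent $N(0,1/d)$ entries has operator norm at most $3$ with probability $1-e^{-d/2}$.

Call a matrix or vector parameter *shared* unless it is the embedding of a non-literal symbol. There are at most $C$ shared parameters, and $g_a$ depends only on them. Let $\mathcal G$ be the event that every random shared parameter initially has operator or Euclidean norm at most $3$. Then $\mathbb P(\mathcal G)\ge1-Ce^{-d/2}$.

Call $\theta$ *$B$-bounded* if its matrices, its vectors $b$ and its head $w$ have norm at most $4B$. Embeddings are unrestricted. On $\mathcal G$, every $\theta$ with $\|\theta-\theta_0\|_{\rm op}\le B$ is $B$-bounded.

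**Lemma A.1.** *There is $\Lambda=CB^C\ge1$ such that, on $B$-bounded parameters, every vector to which a weight matrix is applied has norm at most $\Lambda$. These vectors, as well as $h(x)$, $\Phi(x)$ and $f(x)$, are $\Lambda$-Lipschitz in $\|\cdot\|_{\rm op}$ as functions of the parameters used on input $x$.*

*Proof.* The map $\mathsf N$ is $\kappa^{-1}$-Lipschitz and takes values in the unit ball. Softmax is bounded and Lipschitz. The map $\sigma_d$ has the Lipschitz constant of $\sigma$, and $\|\sigma_d(0)\|=|\sigma(0)|$. Hence both factors of every product in the network have norm at most $CB^C$. Apply
$$\|Wu-W'u'\|\le\|W-W'\|_{\rm op}\|u\|+\|W'\|_{\rm op}\|u-u'\|$$
and its scalar analogues to each of the at most $C$ operations in turn. ∎

Since $\|\cdot\|_{\rm op}\le\|\cdot\|$, we obtain $\|\nabla_\theta f\|\le\Lambda$. We also obtain, for fixed $B$-bounded $\theta$,
$$\mathbb P_{\rm fr}\big(|f_\theta(z_a)-g_a(\theta)|>u\big)\le2e^{-du^2/(2\Lambda^2)}. \tag{A.1}$$

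Let $\mathcal D$ be the set of displacements $\Delta$ of the shared parameters with $\|\Delta\|_{\rm op}\le B$ and $\|\Delta\|\le R$.

**Lemma A.2.** *For $0<\zeta\le1$, there is a deterministic set $\mathcal N_\zeta$ of displacements with $\|\cdot\|_{\rm op}\le B$ that approximates every element of $\mathcal D$ within $\zeta$ in $\|\cdot\|_{\rm op}$, and*
$$\log|\mathcal N_\zeta|\le Cd\min\{d,R^2/\zeta^2\}\log(CB/\zeta).$$

*Proof.* In each matrix, discard the singular values that are at most $\zeta/3$. What remains has rank at most $q=\min\{d,\lfloor9R^2/\zeta^2\rfloor\}$. Write it as $UV^\top$ with $U,V\in\mathbb R^{d\times q}$, $\|U\|_{\rm op}\le1$ and $\|V\|_{\rm op}\le B$.

Approximate $U$ within $\zeta/(3B)$ and $V$ within $\zeta/3$, using nets of these two balls. Each net has size at most $(1+6B/\zeta)^{dq}$, and the total error is at most $\zeta$. Vector parameters have dimension at most $Cd$ and are covered directly. Take the product of all these nets. ∎

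## Appendix B. Proofs of the transfer results

*Proof of Theorem 3.1.* Condition on the initial shared parameters and assume $\mathcal G$. The non-literal embeddings remain independent Gaussians. Put $\zeta=\varepsilon/(4\Lambda)$. The width bound ensures $2|\mathcal V|^k\le e^{d\zeta^2}$.

For $\Delta\in\mathcal N_\zeta$, call a string $x\in\mathcal X_a$ *$\Delta$-bad* if $S(x)\cap\mathrm{Lit}=\varnothing$ and
$$|f_{\theta_0+\Delta}(x)-g_a(\theta_0+\Delta)|>\varepsilon/2 .$$
By (A.1), a given string is $\Delta$-bad with probability at most $2e^{-2d\zeta^2}$. These events are independent for strings with pairwise disjoint symbol sets. Hence the probability that some $\Delta$ has $q$ bad strings with pairwise disjoint symbol sets is at most
$$|\mathcal N_\zeta|\big(2|\mathcal V|^ke^{-2d\zeta^2}\big)^q\le|\mathcal N_\zeta|e^{-qd\zeta^2}.$$
This is at most $e^{-d}$ for
$$q=\Big\lceil\frac{d+\log|\mathcal N_\zeta|}{d\zeta^2}\Big\rceil\le CR^2\zeta^{-4}\log(CB/\zeta).$$
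The width cancels in this ratio. We work outside this event from now on.

Given $\theta\in\Theta(B,R)$, choose $\Delta\in\mathcal N_\zeta$ within $\zeta$ of its shared displacement. Choose a maximal family of $\Delta$-bad strings with pairwise disjoint symbol sets. Let $E(\theta)$ consist of the symbols substituted in this family, the literals, and the symbols whose embeddings moved by more than $\zeta$. Then
$$|E(\theta)|\le kq+|\mathrm{Lit}|+R^2/\zeta^2\le m_*.$$

A bad string has a nonempty symbol set, since otherwise its score equals $g_a$. By maximality, that set meets $E(\theta)$. So a string $x\in\mathcal X_a$ with $S(x)\cap E(\theta)=\varnothing$ is not bad. On the parameters used by $x$, the points $\theta$ and $\theta_0+\Delta$ differ by at most $\zeta$. By Lemma A.1, passing between them changes each of $f(x)$ and $g_a$ by at most $\varepsilon/4$. This proves (3.1). ∎

*Proof of Corollary 3.2.* Condition on everything except the embeddings of the absent non-literal symbols. This determines $\mathcal G$, the shared part of $\hat\theta$, and whether $\hat\theta\in\Theta(B,R)$. By (A.1) and a union bound, the first claim fails with conditional probability at most $2|\mathcal V|^ke^{-8d\zeta^2}\le e^{-d\zeta^2}$.

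Each symbol of $E(\hat\theta)$ is substituted in at most a fraction $1/\rho$ of $I_a$, and in at most one member of a disjoint family. The remaining claims follow from (3.1). ∎

## Appendix C. Proof of the initial margin

The *type* $\tau$ of a string records the partition $\mathcal P_\tau$ of $[k]$ into positions carrying equal tokens, together with the positions of each literal. There are at most $C$ types. An invariant labeling is a function $y_\tau$ of the type, so it suffices to treat one labeling.

Fix a string $x$ of type $\tau$. Write $U\simeq U'$ if, for every $\delta>0$, we have $\mathbb P(\|U-U'\|>\delta)\le C_\delta e^{-c_\delta d}$, uniformly in $x$ and $\mathcal V$. All vectors in the forward pass have norm at most $C$ outside an exponentially unlikely event. Let $u,u'$ be bounded in this sense, and let $W$ be an initial matrix independent of them. Gaussian tails and Bernstein's inequality give
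$$\langle Wu,u'\rangle\simeq0,\qquad\langle\Pi_\nu Wu,\Pi_\nu Wu'\rangle\simeq\langle u,u'\rangle/H. \tag{C.1}$$

**Step 1: the first attention layer distinguishes types.** In Steps 1 and 2, all matrices belong to the first block. Put $M_0=I$ and $M_\nu=\sqrt H\,W_O\Pi_\nu W_V$. Consider the vectors $M_\nu u$ for $0\le\nu\le H$, where $u$ ranges over the $p_j$ and the embeddings of the symbols in $x$ or $\mathrm{Lit}$. By (C.1), their Gram matrix is $\simeq I$.

Let $J$ be the matrix whose columns are those vectors for which $u$ is a position vector or a literal embedding. It does not depend on $x$.

The query–key logits are $\simeq0$, so $A^\nu_{kj}\simeq\pi^\nu_j$. With $\alpha=(H(\kappa^2+2))^{-1/2}$, it follows that
$$\tilde h_k\simeq e_{x_k}+p_k+\alpha\sum_{\nu=1}^H\sum_j\pi_j^\nu M_\nu(e_{x_j}+p_j),$$
$$\kappa^2+\|\tilde h_k\|^2\simeq s_\tau^2:=\kappa^2+2+\alpha^2\sum_\nu\|\pi^\nu\|^2+\alpha^2Q(\mathcal P_\tau).$$
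Put $u(x)=\mathsf N(\tilde h_k)$. There are a deterministic vector $\mu_\tau$ and a scalar $\omega_\tau\ge0$ such that
$$J^\top J\simeq I,\qquad J^\top u(x)\simeq\mu_\tau,\qquad\|u(x)\|^2\simeq\|\mu_\tau\|^2+\omega_\tau^2. \tag{C.2}$$

The coordinate of $\mu_\tau$ for the column $p_k$ is $1/s_\tau$. Its coordinate for the column $M_1e_v$, with $v\in\mathrm{Lit}$, is $\alpha\,\pi^1(\{j:x_j=v\})/s_\tau$. By Assumption 2.2 these numbers determine $\tau$. So the vectors $\mu_\tau$ are distinct.

**Step 2: the first feed-forward layer separates types linearly.** Let $X_0$, $X$ and $Z$ be independent standard Gaussians, where $X$ has the dimension of $\mu_\tau$ and the other two are scalars. Define
$$F_\tau(X_0,X)=\mathbb E_Z\,\sigma(X_0+\langle\mu_\tau,X\rangle+\omega_\tau Z).$$
We claim that these functions are linearly independent.

Suppose $\sum_\tau c_\tau F_\tau=0$, and fix $\tau$ with $c_\tau\ne0$. Convolving in $X_0$ with a Gaussian makes every term smooth. The vectors $(1,\mu_{\tau'})$ are pairwise non-parallel. For each $\tau'\neq\tau$, differentiate in a direction orthogonal to $(1,\mu_{\tau'})$ but not to $(1,\mu_\tau)$. This standard device for ridge functions [DS84] removes all other terms. It shows that a Gaussian convolution of $\sigma$ is a polynomial.

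The Fourier transform of a Gaussian has no zeros. Hence the tempered distribution $\hat\sigma$ is supported at the origin, and $\sigma$ is a polynomial. A Lipschitz polynomial is affine, which is a contradiction.

Bounded continuous functions are dense in Gaussian $L^2$. By linear independence, there is therefore a bounded continuous $\psi$ with $\mathbb E[\psi F_\tau]=y_\tau$ for all $\tau$.

Let $\xi_j$ be $\sqrt d$ times the $j$th row of $W_1$, and define
$$\varphi(x)=\sigma_d(W_1u(x)+b),\qquad \mathbf v_j=d^{-1/2}\psi(\sqrt d\,b_j,J^\top\xi_j).$$
The vector $\mathbf v$ does not depend on $x$, and $\|\mathbf v\|\le\|\psi\|_\infty$. Given $J$ and $u(x)$, the product $\langle \mathbf v,\varphi(x)\rangle$ is an average of $d$ i.i.d. variables with bounded sub-Gaussian norm. Their mean is a continuous function of the Gram matrix of $(J,u(x))$. At the limit (C.2) this mean equals $\mathbb E[\psi F_\tau]$. Hence $\langle\mathbf v,\varphi(x)\rangle\simeq y_\tau$.

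**Step 3: the separator survives the later layers.** The final state $h(x)$ equals $\tilde h_k+W_2\varphi(x)$ plus at most $2D$ terms of the form $Wu$. In each such term, $W$ is a later matrix that is independent of $(u,W_2\mathbf v)$. Also, $W_2$ is independent of $(\mathbf v,\varphi(x),\tilde h_k)$. By (C.1),
$$\langle W_PW_2\mathbf v,W_Ph(x)\rangle\simeq\langle W_2\mathbf v,h(x)\rangle\simeq\langle\mathbf v,\varphi(x)\rangle\simeq y_\tau .$$

Outside an exponentially unlikely event, $\|W_PW_2\mathbf v\|\le C$, and $\Phi_{\theta_0}(x)$ equals $W_Ph(x)$ times a scalar that is at least $c$. Let $w_*$ be $W_PW_2\mathbf v$ normalized. It has margin at least a constant $\gamma_0$ on $x$ with probability $1-Ce^{-cd}$. A union bound over the $|\mathcal V|^k$ strings proves Proposition 2.3. ∎

## Appendix D. Proof machinery for Theorem 3.4

We work on $\mathcal G$ and on the events of Proposition 2.3, Theorem 3.1 and Corollary 3.2. We take $\varepsilon=1$ and values $B=R$ specified below. For $C$ large, the width bounds make the total failure probability at most $e^{-\sqrt d}$.

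Write $m_i=Y_if_\theta(x_i)$ and $M=\log(1/L)$. Call $i$ *regular* if $S(x_i)\cap E(\theta)=\varnothing$. At most a fraction $m_*/\rho$ of each block is irregular. Put
$$C_0=2+\log(4/p_{\min}),\qquad L_*=e^{-C_0-4}.$$

### D.1. From small loss to fresh margins

**Lemma D.1.** *If $\theta\in\Theta(B,R)$, $\rho\ge2m_*$ and $L(\theta)\le L_*$, then every $x\in\mathcal X_a$ with $|f_\theta(x)-g_a|\le1$ satisfies $y_af_\theta(x)\ge M-C_0\ge4$.*

*Proof.* At least $p_{\min}n/2$ indices of $I_a$ are regular, and their margins are at most $y_ag_a+1$. Hence $\ell(y_ag_a+1)\le2L/p_{\min}\le1$. Whenever $\ell(u)\le1$, we have $e^{-u}=e^{\ell(u)}-1\le2\ell(u)$. Therefore $y_ag_a+1\ge M-\log(4/p_{\min})$, and the claim follows. ∎

### D.2. The warm-up and part (b)

Along (3.2),
$$-\dot L_\lambda=\|\nabla_wL_\lambda\|^2+\eta\|\nabla_\vartheta L_\lambda\|^2,\qquad L_\lambda(\theta_0)=\log2<1.$$
The Cauchy–Schwarz inequality gives
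$$\|w(t)\|^2\le t,\qquad\|\vartheta(t)-\vartheta_0\|^2\le\int_0^t\eta. \tag{D.1}$$
In particular, the flow exists for all time. It does not involve the embeddings of absent symbols, so Corollary 3.2 applies to it.

Let $\Lambda_1$ be the constant of Lemma A.1 for $B=1$, and put $\eta_0=\min\{1,\gamma_0/(2\Lambda_1)\}^2$. Extend the template labels by $+1$ to the strings that match no template, and take $w_*$ from Proposition 2.3. By (D.1), $w_*$ has margin at least $\gamma_0/2$ on the current features throughout $[0,T_0]$.

For $K>0$, convexity in $w$ gives, on this interval,
$$\frac12\frac{d}{dt}\|w-Kw_*\|^2\le L_\lambda(Kw_*,\vartheta)-L_\lambda(w,\vartheta)\le e^{-K\gamma_0/2}+\frac\lambda2(K^2+1)-L_\lambda(\theta).$$
Integrating, and using that $L_\lambda$ is nonincreasing, we get
$$L_\lambda(\theta(T_0))\le e^{-K\gamma_0/2}+\frac{K^2}{2T_0}+\frac\lambda2(K^2+1).$$
Choose $K$, then $T_0$, then $\lambda_0$, so that the right side is at most $L_*$ for $0\le\lambda\le\lambda_0$. Then $L(\theta(t))\le L_*$ for all $t\ge T_0$.

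If $\lambda>0$, the whole trajectory lies in $\Theta(B,B)$ with $B=\sqrt{2/\lambda}$. Corollary 3.2 and Lemma D.1 now prove part (b).

### D.3. Two gradient inequalities

Let $\lambda=0$, and write $T$ for the time in the theorem. Take $B=R=\sqrt{(1+\sup\eta)T}$. By (D.1), the trajectory stays in $\Theta(B,R)$ up to time $T$.

Since $|\ell'|\le\ell$, we have $\|\nabla L\|\le\Lambda L$. Thus $\frac d{dt}(1/L)\le(1+\sup\eta)\Lambda^2$, and $1/L\le T^C$ on $[0,T]$. Each example has loss at most $2B$, and $m_*\le T^C$. By enlarging the exponent in $\rho\ge T^C$, we ensure that the irregular examples carry at most a fraction $\delta=1/(100B)$ of the loss at every time in $[0,T]$.

On $[T_0,T]$ define
$$\Gamma=M-C_0-1\ge3,\qquad A=\|w\|,\qquad\gamma=\Gamma/A,\qquad\chi=1-\gamma,\qquad G=\|\nabla_\vartheta M\|.$$
By Lemma D.1, regular margins lie in $[\Gamma+1,A]$. In particular, $0<\gamma<1$ and $\Gamma+1\le B$.

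**Lemma D.2.** *On $[T_0,T]$,*
$$\langle w,\nabla_wM\rangle\ge\Gamma,\qquad\|W_P\|_{\rm op}\,G\ge\tfrac12\gamma A\chi-C_0. \tag{D.2}$$

*Proof.* We have $\nabla M=\sum_iq_i\nabla m_i$, where $q_i=|\ell'(m_i)|/(nL)$. The bounds $\ell-\ell^2/2\le|\ell'|=1-e^{-\ell}\le\ell$ and $\ell(u)\le e^{-u}$ give
$$\sum_iq_i\le1,\qquad\sum_{i\text{ irregular}}q_i\le\delta,\qquad\sum_{i\text{ regular}}q_i\ge1-\delta-\tfrac12e^{-\Gamma-1}.$$
Since $m_i$ is linear in $w$,
$$\langle w,\nabla_wM\rangle=\sum_iq_im_i\ge(\Gamma+1)\big(1-\delta-\tfrac12e^{-\Gamma-1}\big)-\delta B\ge\Gamma .$$

For the second inequality, put $\hat w=w/A$. Vary $W_P$ in the direction $\hat w\hat w^\top W_P$, whose Frobenius norm is at most $\|W_P\|_{\rm op}$. The vector $u=W_P\mathsf N(h(x))$ then has derivative $\langle\hat w,u\rangle\hat w$. So the number $\varsigma=\langle\hat w,\mathsf N(u)\rangle$ has derivative $\varsigma-\varsigma^3$. It follows that
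$$\|W_P\|_{\rm op}\,G\ge\sum_iq_i\,m_i\,(1-m_i^2/A^2).$$

The regular terms are nonnegative, and the irregular terms total at least $-\delta B$. The indices with $m_i>M+1$ have total weight at most $1/e$, because $q_i\le e^{M-m_i}/n$. Hence the regular indices with $m_i\le M+1$ have weight at least $1/2$. The sum is therefore at least
$$\frac\Gamma2\Big(1-\frac{M+1}{A}\Big)_+-\delta B\ge\frac{\gamma A\chi}2-\frac{C_0+2}2-\frac1{100}\ge\frac{\gamma A\chi}2-C_0. \qquad∎$$

### D.4. Proof of part (a)

Use the clock $s(t)=\int_{T_0}^tL$, and let a prime denote $d/ds$. Then $w'=\nabla_wM$ and $\vartheta'=\eta\nabla_\vartheta M$. By (D.2), $\gamma\le A'\le\|\nabla_wM\|\le1$. Consequently
$$M'=\|\nabla_wM\|^2+\eta G^2\ge\gamma A'+\eta G^2,$$
and
$$-\chi'=\gamma'=\frac{M'-\gamma A'}{A}\ge\frac{\eta G^2}{A}. \tag{D.3}$$

**Margin.** By (D.3), $\gamma$ is nondecreasing. By (D.1), it starts above $\gamma_1=T_0^{-1/2}$. Hence $\frac d{dt}e^M=M'\ge1/T_0$, which gives $M\ge\log(T/T_0)$ at time $T$. Lemma D.1 now proves the margin bound, both for fresh strings and for strings avoiding $E(\theta(T))$.

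**Features.** We have $\gamma_1s\le A\le\sqrt{T_0}+s$. Since $A\ge\Gamma$, the final clock value $s_T=s(T)$ is at least $\log T-C$. Let $\chi_*=\chi(s_T)$, so that $\chi\ge\chi_*$ throughout.

Put $s_1=C_1/\chi_*$ for a large constant $C_1$. If $s_T<2s_1$, then $s_T\chi_*<2C_1$. Suppose instead that $s_T\ge2s_1$, and define
$$P(s)=4+\int_0^s\eta G .$$
At time $T_0$ we have $\|W_P\|_{\rm op}\le4$, so $P\ge\|W_P\|_{\rm op}$ afterwards. On $[s_1,s_T]$ we have $t\ge s\ge C_1$ and $A\chi\ge\gamma_1C_1$. For $C_1$ large, the definition of a schedule and (D.2) therefore give
$$\eta\ge c,\qquad G\ge\frac{\gamma_1A\chi}{4P}\qquad\text{on }[s_1,s_T]. \tag{D.4}$$

First apply (D.4) to one factor $G$ in (D.3). This gives $-\chi'\ge\frac{\gamma_1}4\chi P'/P$, so $\chi P^{\gamma_1/4}$ is nonincreasing on $[s_1,s_T]$. By (D.3) and Cauchy–Schwarz,
$$P(s_1)\le4+\Big(\int_0^{s_1}\frac{\eta G^2}A\Big)^{1/2}\Big(\int_0^{s_1}\eta A\Big)^{1/2}\le\frac C{\chi_*}.$$
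Hence $P\le C\chi_*^{-1-4/\gamma_1}$ on $[s_1,s_T]$.

Now apply (D.4) to both factors $G$, and use $A\ge1$. This gives $-\chi'\ge c\chi_*^{4+8/\gamma_1}$ on $[s_1,s_T]$. Integration yields $s_T\chi_*^{4+8/\gamma_1}\le C$.

In both cases, since $\chi_*\le1$ and $s_T\ge\log T-C$, we obtain $\chi_*\le C(\log T)^{-c}$. Finally, each string under consideration has $y_a\langle\hat w,\Phi(x)\rangle\ge\gamma$ by Lemma D.1, and $\|\Phi(x)\|\le1$. Thus $\|\Phi(x)-y_a\hat w\|^2\le2\chi_*$. ∎

## Appendix E. Proofs for Sections 4 and 5

*Proof of Theorem 4.1.* Let $o$ be the output bias. We keep the notation $f$ and $g_a$ for scores without the bias, while margins now include it. With $\hat p_a=|I_a|/n$, the initial loss is
$$L^{\rm init}=\min_u\{\hat p_1\ell(u)+\hat p_2\ell(-u)\}\le\log2 .$$
The bounds (D.1) still hold, and $|o(t)-o(0)|\le\sqrt t$.

Put $t_1=\eta_0/(1+\sup\eta)\le1$. On $[0,t_1]$ all margins are bounded by $C$, and $w_*$ separates the features with margin $\gamma_0/2$. So $\|\nabla_wL\|\ge c$ on this interval. Hence there is a constant $\delta_0\in(0,1)$ such that $L\le L^{\rm init}-2\delta_0$ for all $t\ge1$.

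Fix the horizon $T$. Apply Theorem 3.1 and Corollary 3.2 with $B=R$ as in D.3 and $\varepsilon=\delta_0/2$. Let $\iota=m_*/\rho$. By enlarging the exponent in $\rho\ge T^C$, we can make $B\iota$ smaller than any given constant.

Since $\ell$ is decreasing and $1$-Lipschitz, for $t\in[1,T]$ we have
$$L^{\rm init}-\tfrac12(g_1-g_2)_+\le\hat p_1\ell(g_1+o)+\hat p_2\ell(-g_2-o)\le L+\varepsilon+2B\iota\le L^{\rm init}-\delta_0 .$$
Thus $g_1-g_2\ge2\delta_0$.

Put $\bar g=(g_1+g_2)/2$. Move $(w,o)$ in the direction $(w,-\bar g)$, whose norm is at most $2\sqrt t$. The $i$th margin has derivative $Y_i(f(x_i)-\bar g)$. This is at least $\delta_0/2$ for regular $i$, and at least $-2B$ otherwise.

Suppose $L>L_*$. The irregular examples contribute at most $CB\iota\le L_*/2$ to the loss. So some regular example has margin at most $\log(2/L_*)$. All regular examples in its block, of which there are at least $p_{\min}n/2$, then have margin at most $\log(2/L_*)+1$. On them $|\ell'|\ge c$.

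The derivative of $L$ in the chosen direction is therefore at most $-c+2B\iota\le-c/2$. It follows that $\dot L\le-c_1/t$ whenever $L>L_*$, with $c_1$ independent of $T$. Since $L<1$, this cannot hold throughout $[1,e^{1/c_1}]$. So $L(\theta(T))\le L_*$ whenever $T\ge T_1=\max\{2,e^{1/c_1}\}$. The proof of Lemma D.1 applies with $g_a+o$ in place of $g_a$, and gives the claim. ∎

*Proof of Theorem 5.1.* The final state is the initial state at position $k$ plus $2D$ terms $Wu$, where each $W$ is a matrix $W_O$ or $W_2$. The initial state is independent of $e$, so it contributes zero to $\mathbb E_{\rm fr}\langle e,h\rangle$.

Fix one of the other terms. Write $W=W^0+\Delta_W$ and $u=u_\Delta$, where $\Delta\in\mathcal D$ is the shared displacement. On $\mathcal G$,
$$\mathbb E_{\rm fr}|\langle e,\Delta_Wu_\Delta\rangle|\le\Lambda\,\mathbb E\|\Delta_W^\top e\|\le\Lambda R/\sqrt d .$$

Now condition on the initial shared parameters that precede $W$, and assume they satisfy the bounds in $\mathcal G$. For fixed $\Delta$, the vector $u_\Delta$ does not depend on $W^0$. Therefore
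$$X_\Delta=\mathbb E_{\rm fr}\langle e,W^0u_\Delta\rangle=\big\langle W^0,\mathbb E_{\rm fr}[e\,u_\Delta^\top]\big\rangle_F$$
is a centered Gaussian process on $\mathcal D$ with continuous paths.

The coordinates of $\sqrt d\,e$ are orthonormal in $L^2$. Bessel's inequality gives $\|\mathbb E[e\,u^\top]\|_F^2\le\mathbb E\|u\|^2/d$ for any random vector $u$. By Lemma A.1, $X_\Delta$ has standard deviation at most $\Lambda/d$. Likewise, $X_\Delta-X_{\Delta'}$ has standard deviation at most $(\Lambda/d)\|\Delta-\Delta'\|_{\rm op}$.

Set $\mathcal N_\zeta=\mathcal N_1$ for $\zeta>1$. Dudley's entropy inequality [Ver18, Section 8.1] and Lemma A.2 give
$$\mathbb E\sup_{\mathcal D}|X_\Delta|\le\frac{C\Lambda}d\Big(1+\int_0^{2B}\sqrt{\log|\mathcal N_\zeta|}\,d\zeta\Big)\le\frac{CB^CR\log^2d}{\sqrt d}.$$
The supremum is a $(\Lambda/\sqrt d)$-Lipschitz function of $W^0$. It therefore exceeds its mean by more than $\Lambda/\sqrt d$ with probability at most $2e^{-d/2}$. Summing over the $2D$ terms gives the required bound on $|\mathbb E_{\rm fr}\langle e,h\rangle|$, uniformly over $\Theta(B,R)$.

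The gradient of $\langle e,h\rangle$ in the wildcard embeddings has norm at most $\|h\|+\Lambda\|e\|$. By the Poincaré inequality, the variance of $\langle e,h\rangle$ is at most $CB^C/d$. Since $|\langle e,\mathsf N(h)\rangle|\le|\langle e,h\rangle|/\kappa$, the theorem follows. ∎

## References

- [BFT17] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS 2017.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BS21] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.
- [BSA+24] E. Boix-Adserà, O. Saremi, E. Abbe, S. Bengio, E. Littwin, J. Susskind. When can transformers reason with abstract symbols? ICLR 2024.
- [DG19] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS 2019.
- [DS84] P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5, 1984.
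- [GB26] W. Guan, J. Bradic. When symbol names should not matter: a logistic theory of fresh-symbol classification. arXiv:2605.07120.
- [HL26] M. Herty, H. Liu. A mean-field theory of transformers: well-posedness of the coupled data–parameter dynamics and global convergence of training. arXiv:2608.25055.
- [JT19] Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. COLT 2019.
- [KRJ+22] A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR 2022.
- [KYMG23] D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR 2023.
- [LFGS26] N. Lazić, L. Fowl, A. György, C. Szepesvári. To see the unseen: on the generalization ability of transformers in symbolic reasoning. arXiv:2604.21632.
- [LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
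- [Mar98] G. Marcus. Rethinking eliminative connectionism. *Cognitive Psychology* 37, 1998.
- [MS23] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS 2023.
- [PHD20] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.
- [RSR+20] C. Raffel et al. Exploring the limits of transfer learning with a unified text-to-text transformer. *JMLR* 21, 2020.
- [TP25] W. Tong, C. Pehlevan. Learning richness modulates equality reasoning in neural networks. arXiv:2503.09781.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [YH21] G. Yang, E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. ICML 2021.
- [YHB+22] G. Yang et al. Tensor Programs V: tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
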